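# The Exact Voltage-Droop Threshold for Distributed Stability of Lossy Power Systems without an Angle Reference

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how stiff the voltage droop of a device must be before any local rule can guarantee stability on lossy networks of arbitrary size. The model is network-reduced, with quasi-static lines. Devices have no absolute angle reference, and in steady state they follow a frequency droop and a $Q$–$V$ droop of slope $K(V)$. The loss angles $\arctan(R/X)$ lie in $[0,\bar\alpha]$ with $\bar\alpha>0$, and the line admittances at a bus sum to at most $\kappa$. The operating limits are a voltage band with upper end $V_{\max}$ and a line-angle limit $\delta<\pi/2-\bar\alpha$. The threshold is

$$K(V)\ \ge\ 2\kappa\Big(\frac{V_{\max}}{1-\sin(\delta+\bar\alpha)}-V\Big).$$

If it fails, copies of the device have an unstable equilibrium within the limits on some such network, whatever their internal dynamics. If it holds, explicit controllers for inverters and sufficiently damped generators make the nonlinear system order preserving within the limits. A synchronous motion within the limits is then unique and exponentially stable, up to a common phase shift, with a certified stability radius that does not depend on network size. As $\bar\alpha\to0$, the threshold stays strictly above a value that suffices for lossless networks.

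## I. Introduction

A grid with very many different devices needs a connection rule: a requirement that each device can check alone and that keeps the whole system stable. Yang, Liu, Wang and Shen [1] call such a rule a *stability protocol*. They obtain one for heterogeneous nonlinear buses by comparing an output-differential passivity index with a number computed from the power flow.

Their analysis leaves two gaps. First, losses are handled by a numerical energy function, which keeps only the symmetric part of the power-flow Jacobian. That approximation is still in use [2]. Second, each of their example devices feeds back its absolute phase angle, and they point out the difficulty of treating a generator without a frequency integral. The later framework [3] treats losses exactly, but it includes a network-level matrix inequality.

One line of work removes the angle reference in the small-signal setting. The result closest to ours is that of Niehues *et al.* [4], a local lower bound on the voltage stiffness that is sufficient for lossless lines and, after a rotation, for a uniform $R/X$ ratio. A related lossless certificate appears in [5], and sufficient tests for heterogeneous lines are developed in [6]–[8]. Tightness of local criteria is studied for frequency-only models in [9]. The nonlinear results for virtual oscillators [10] involve the algebraic connectivity of the network.

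Another line of work uses order in place of energy. With fixed voltages, first-order lossy angle dynamics is cooperative, and max-type Lyapunov functions apply [11], [12]. With the angles treated as given, quadratic voltage droop has a similar property [13]. The coupled dynamics is not cooperative in $(\theta,V)$, because the cross terms change sign with the line flows.

This paper shows that the coupled dynamics becomes cooperative in the variables $\theta\pm\cot\beta\,\ln V$, for a suitable $\beta$, suitable controllers and enough voltage stiffness. It also shows that the stiffness needed for this is needed by every protocol. The contributions are as follows.

- A local index for heterogeneous nonlinear bus dynamics guarantees synchronization within the operating limits and gives an explicit stability region. It allows non-uniform $R/X$ and uses neither an approximation of the losses nor an angle reference (Theorem 2).
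- For devices with a droop steady state, the resulting stiffness requirement is exact. Below it, no choice of dynamics is stable on all admissible networks (Theorems 3 and 4). The requirement jumps as soon as any loss is allowed (Corollary 5).

The general tools for the first result are known: monotone and differentially positive systems [14], [15], time-varying consensus [16], and an order for overdamped second-order equations [17]. To our knowledge, the order structure of the coupled AC equations and the matching converse are new.

Section II sets up the model, and Section III states the conditions and main results. Section IV gives controllers, Section V evaluates the formulas, and Section VI concludes. All proofs are in the appendices.

*Notations:* $j=\sqrt{-1}$, and $\mathbb C$ is identified with $\mathbb R^2$. The all-ones vector is $\mathbf 1$. For a real vector $u$, let $W(u):=\max_a u_a-\min_a u_a$. A square matrix is irreducible if the directed graph of its nonzero off-diagonal entries is strongly connected.

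## II. Preliminaries and Formulations

### A. Modeling the Bus Dynamics

Bus $i$ has voltage $v_i=V_ie^{j\theta_i}$ and injects $P_i+jQ_i$ into the lines. Its state $x_i=\mathrm{col}(\xi_i,\theta_i,V_i)\in\mathbb R^{d_i-2}\times\mathbb R\times\mathbb R_{>0}$ obeys

$$\dot x_i=f_i(\xi_i,V_i,P_i,Q_i),\tag{1}$$

where $f_i$ is continuously differentiable. This is the model of [1], except that $f_i$ may not depend on $\theta_i$. Local loads and shunts are part of $f_i$.

### B. Modeling the Lossy Network

The network is a finite connected graph with at least two buses. A line $(i,k)$ of impedance $R+jX$ has admittance magnitude $y_{ik}=1/|R+jX|$ and loss angle $\alpha_{ik}=\arctan(R/X)$. With $\theta_{ik}=\theta_i-\theta_k$, the power flow equations are

$$Q_i+jP_i=\sum_k y_{ik}e^{j\alpha_{ik}}\big(V_i^2-V_iV_ke^{-j\theta_{ik}}\big).\tag{2}$$

Fix $\bar\alpha>0$, $\delta>0$ and a bounded interval $I=(V_{\min},V_{\max})$ with $V_{\min}>0$. Throughout,

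$$\gamma:=\delta+\bar\alpha<\frac\pi2,\qquad \beta:=\frac\pi4-\frac\gamma2 .$$

Note that $2\sin^2\beta=1-\sin\gamma$. A network is *admissible* if $0\le\alpha_{ik}\le\bar\alpha$ on every line. The *coupling strength* at bus $i$ is $\sum_k y_{ik}$.

### C. Modeling the Interconnected System

Let $\Omega$ be the set of states within the operating limits: $|\theta_{ik}|<\delta$ on every line and $V_i\in I$ at every bus. Only angles across lines are limited, so distant buses may differ by any amount.

**Definition 1.** A *synchronous motion* is a solution of (1)–(2) with $\theta_i=\theta_i^*+\omega^*t$ and constant $\xi_i^*,V_i^*$. It is an *equilibrium* if $\omega^*=0$. An equilibrium is called *unstable* if its Jacobian has an eigenvalue with positive real part.

For small increments, write $\rho_i=\Delta V_i/V_i$, $\vartheta_i=\Delta\theta_i$ and $\zeta_i=\rho_i+j\vartheta_i$. Linearizing (2) gives $\Delta Q_i+j\Delta P_i=(\mathcal L\zeta)_i$, where

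$$(\mathcal L\zeta)_i:=\sum_k y_{ik}e^{j\alpha_{ik}}\big[2V_i^2\rho_i-\bar v_iv_k(\bar\zeta_i+\zeta_k)\big].\tag{3}$$

### D. Droop Devices and Voltage Stiffness

**Definition 2.** A *droop device* is a family of bus dynamics (1), one for each dispatch $(P^\circ,Q^\circ,V^\circ)\in\mathbb R^2\times I$. Each member has an equilibrium with these terminal values. Its linearization $(A,B,C)$ there, from $(\Delta P,\Delta Q)$ to $\zeta$, has two properties:

1. The matrix $\begin{bmatrix}A&B\\C&0\end{bmatrix}$ is nonsingular, so a constant $\zeta$ determines the steady state.
2. In that steady state, $\Delta P=0$ and $\Delta Q=-K(P^\circ,Q^\circ,V^\circ)\,\Delta V$.

The *voltage stiffness* $K$ is assumed continuous, with $K(0,0,V)>0$.

The definition constrains only the steady state at nominal frequency. Order, inertia, damping and filters are arbitrary. The generator and the two inverters of [1], with positive voltage gains, are droop devices once their angle feedback is removed.

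## III. Distributed Stability Conditions

### A. Conditions on the Bus Dynamics

We drop the bus index in this subsection. *Phase coordinates* for (1) are a $C^2$ diffeomorphism $x\mapsto\eta=\theta\mathbf 1+h(\xi,V)$ onto $\mathbb R^d$ whose first two components are

$$\eta_1=\theta+\cot\beta\,\ln V,\qquad \eta_2=\theta-\cot\beta\,\ln V.\tag{4}$$

The remaining components may be chosen freely, as a storage function may be in passivity theory. The dynamics becomes $\dot\eta=F(\eta,P,Q)$, and $F$ is unchanged when a multiple of $\mathbf 1$ is added to $\eta$. Put $F_{ab}=\partial F_a/\partial\eta_b$, $s_1=1$ and $s_2=-1$.

Both conditions below refer to one choice of phase coordinates. They are required at all $(\eta,P,Q)$ with $V\in I$.

**Condition 1 (Order preservation with index $\sigma>0$).** For each $a$ there are $\mu_a\ge0$ and $\varphi_a\in[-\beta-\bar\alpha,\beta]$, possibly depending on the point, such that

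$$\frac{\partial F_a}{\partial P}=-\mu_a\cos\varphi_a,\qquad \frac{\partial F_a}{\partial Q}=-\mu_a\sin\varphi_a.\tag{5}$$

Moreover, $F_{ab}\ge0$ for all $b\ne a$. For $b\in\{1,2\}\setminus\{a\}$ and all $\alpha\in[0,\bar\alpha]$,

$$F_{ab}\ \ge\ \frac{\sigma\mu_aV}{2\cos\beta}\big[V_{\max}+2s_bV\sin\beta\,\sin(\alpha+\varphi_a)\big].\tag{6}$$

**Condition 2 (Irreducibility).** The matrix $(F_{ab})$ is irreducible, and $\mu_a>0$ for some $a$.

**Remark 1.** Neither condition involves an equilibrium, a topology or another device. The index $\sigma$ is the coupling strength that the device is certified to tolerate. Condition 2 plays the role of steady-state observability in [1].

### B. System-Wide Stability: Coupling Strength vs. Voltage Stiffness

*1) Sufficiency.* From now on, $\eta$ collects the phase coordinates of all buses.

**Lemma 1.** Consider an admissible network in which every bus satisfies Conditions 1 and 2 with $\sigma_i\ge\sum_ky_{ik}$. At every point of $\Omega$, the Jacobian of the interconnected system in the coordinates $\eta$ has nonnegative off-diagonal entries and zero row sums, and it is irreducible.

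Appendix A contains the proof.

**Theorem 2 (Nonlinear stability).** Under the hypotheses of Lemma 1, the following hold.

1. For any two solutions, $W(\eta-\eta')$ is nonincreasing while both lie in $\Omega$.
2. Up to a common phase shift, $\Omega$ contains at most one synchronous motion. Suppose a solution has bounded $\xi$, and its line angles and voltages stay in a compact subset of the operating limits. Then it converges exponentially to a synchronous motion in $\Omega$.
3. A synchronous motion $\eta^*$ in $\Omega$ is exponentially stable up to a common phase shift. Its Jacobian has a simple zero eigenvalue, and all other eigenvalues have negative real parts. Its stability region contains $\{\eta:W(\eta-\eta^*)<r\}$, where

$$r=\min\Big\{\delta-\max_{(i,k)}|\theta^*_{ik}|,\ \ 2\cot\beta\,\min_i\min\Big(\ln\frac{V_{\max}}{V_i^*},\ln\frac{V_i^*}{V_{\min}}\Big)\Big\}.\tag{7}$$

Appendix B contains the proof. Thus $W(\eta-\eta^*)$ is an exact Lyapunov function for the lossy system, and its formula contains no line parameter.

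*2) Necessity.* Order preservation may look like a strong demand. The next theorem shows that it costs no more voltage stiffness than small-signal stability does.

**Theorem 3 (Instability for any dynamics).** Let $\kappa>0$. Consider a droop device such that, for some $V,U\in I$,

$$K\big(0,\kappa V(V-U),V\big)<2\kappa\Big(\frac{U}{1-\sin\gamma}-V\Big).\tag{8}$$

Then there is an admissible network of suitably dispatched copies of this device, with coupling strength at most $\kappa$ at every bus, that has an unstable equilibrium in $\Omega$. The unstable eigenvalue is real, and every loss angle equals $0$ or $\bar\alpha$.

Appendix C contains the proof, which combines two subnetworks. The first uses the lack of stiffness to make one bus angle move slightly farther than the angles that drive it. The second uses marginal losses to amplify incremental power, so that this bus can in turn drive those angles. The resulting static loop gain exceeds one.

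*3) The exact threshold.* Consider any collection of pairs $(K,\kappa)$, where $\kappa>0$ and $K=K(V)$ is positive and continuous on $[V_{\min},V_{\max}]$. A *realization* assigns to each pair a droop device of stiffness $K$. A *compliant system* is an admissible network in which each bus carries one of these devices, at any dispatch, with coupling strength at most the corresponding $\kappa$.

**Theorem 4 (Exact threshold).** The following statements are equivalent.

1. Some realization has no unstable equilibrium in $\Omega$ in any compliant system.
2. For some realization, every compliant system satisfies all conclusions of Theorem 2.
3. Every pair satisfies

$$K(V)\ \ge\ 2\kappa\Big(\frac{V_{\max}}{1-\sin(\delta+\bar\alpha)}-V\Big)\qquad\text{for all }V\in I.\tag{9}$$

**Corollary 5 (Jump at zero loss).** Let $K$ be a constant in the nonempty range

$$2\kappa\Big(\frac{V_{\max}}{\cos\delta}-V_{\min}\Big)\le K<2\kappa\Big(\frac{V_{\max}}{1-\sin\delta}-V_{\min}\Big),$$

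and consider networks of coupling strength at most $\kappa$. Conventional droop inverters of stiffness $K$, given by (10) below with $c=0$, have no unstable equilibrium in $\Omega$ on any lossless network. For every $\bar\alpha\in(0,\pi/2-\delta)$, every droop device of stiffness $K$ has one on some admissible network.

Both results are proved in Appendix D. The lossless half of the corollary is due to Niehues *et al.* [4], and a short proof is included for completeness.

**Remark 2.** For a narrow voltage band, the lossless requirement is of order $\kappa\delta^2$. The requirement for arbitrarily small losses is of order $\kappa\delta$. In the range between them, losses cannot be treated as a small perturbation of a lossless certificate uniformly over networks.

**Remark 3.** An angle reference, as used in [1], removes the obstruction. From (3),

$$\mathrm{Re}\sum_i\bar\zeta_i(\mathcal L\zeta)_i=\sum_i\mathrm{Re}\big[\bar\zeta_i^2(Q_i+jP_i)\big]+\sum_{(i,k)}y_{ik}\cos\alpha_{ik}\,|v_i\zeta_i-v_k\zeta_k|^2 .$$

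Take (10) with $c=0$, and add $-k_i(\theta_i-\theta_i^*)$ to the right side of its first equation. If $k_i$ and $V_iK_i$ both exceed $|P_i+jQ_i|$ at every bus, then $\sum_i(D_i\vartheta_i^2+\tau_i\rho_i^2)$ strictly decreases along the linearization, for any coupling strength. Without the reference, Theorem 3 with $U=V$ shows that no finite stiffness works for all coupling strengths.

### C. Discussion on the Stability Region

The radius (7) depends on the network only through the margins to the operating limits, and all buses may be disturbed at once. For a pure angle displacement, $W=\max_i\Delta\theta_i-\min_i\Delta\theta_i$.

It is conjectured in [1] that a larger passivity index enlarges the stability region. An analogue holds for our certified region. Fix an equilibrium and take $K$ constant. The largest $\delta$ allowed by (9) solves

$$\sin(\delta+\bar\alpha)=1-\frac{2\kappa V_{\max}}{K+2\kappa V_{\min}}.$$

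As $K$ grows, $\delta$ increases and $\beta$ decreases. Hence $r$ increases, with limit $\pi/2-\bar\alpha-\max|\theta_{ik}^*|$. This concerns the certified radius under controllers retuned for each $K$, so it does not settle the original conjecture.

## IV. Meeting the Conditions via Control

Let $K$ be positive and continuous on $[V_{\min},V_{\max}]$, and extend it continuously to all $V>0$. Define the droop curve and the reactive power error by

$$q(V)=Q^\circ-\int_{V^\circ}^VK(z)\,dz,\qquad e=q(V)-Q .$$

All three designs below are droop devices of stiffness $K$.

### A. Droop-Controlled Inverters

Consider

$$D\dot\theta=P^\circ-P-ce,\qquad \tau\dot V/V=e.\tag{10}$$

Here $D>0$ is arbitrary. The other gains are set by two angles $0<\phi_1\le\beta$ and $0<\phi_2\le\beta+\bar\alpha$:

$$c=\frac{\tan\phi_2-\tan\phi_1}{2},\qquad \tau=\frac{2D\cot\beta}{\tan\phi_1+\tan\phi_2}.\tag{11}$$

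Taking $\phi_1=\phi_2$ gives conventional droop, with $c=0$ and any $\tau\ge D\cot^2\beta$.

**Proposition 6 (Droop inverter).** Suppose that, for all $V\in I$,

$$\min\big\{(K+2\sigma V)\sin\phi_1,\ K\sin\phi_2+2\sigma V\sin(\phi_2-\bar\alpha)\big\}\ \ge\ \frac{\sigma V_{\max}}{\sin\beta}.\tag{12}$$

1. The dynamics (10)–(11) satisfies Conditions 1 and 2 with index $\sigma$. For $\phi_1=\beta$, $\phi_2=\beta+\bar\alpha$ and $\sigma=\kappa$, inequality (12) is equivalent to (9).
2. Suppose every bus in Theorem 2 is such an inverter and also satisfies

$$q(V_{\min})>\sigma V_{\min}^2(\cos\bar\alpha-\cos\gamma),\qquad q(V_{\max})<-\sigma V_{\max}^2(1-\cos\bar\alpha).\tag{13}$$

Then the stability region contains every $\eta\in\Omega$ with $W(\eta-\eta^*)<\delta-\max|\theta^*_{ik}|$.

Appendix E contains the proof.

### B. Virtual Synchronous Machines

Add an inertia $M>0$, set $T=M/D$, and consider

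$$\dot\theta=\omega,\quad M\dot\omega=-D\omega+P^\circ-P-ce,\quad \dot V/V=\nu,\quad T\dot\nu=-\nu+e/\tau.\tag{14}$$

**Proposition 7 (Virtual machine).** Assume (11) and (12). Suppose that, for $a=1,2$ and all $V\in I$,

$$D^2\ \ge\ \frac{2MV\big[K\sin\phi_a\sin\beta+\sigma(V_{\max}+2V\sin\beta)\big]}{\cos\phi_a\cos\beta}.\tag{15}$$

Then (14) satisfies Conditions 1 and 2 with index $\sigma$.

### C. Synchronous Generators

Let $V\angle\theta$ be the transient internal voltage. The flux-decay model used in [1] is

$$\dot\theta=\omega,\quad M\dot\omega=-D_0\omega-P+P^g,\quad T_d'\dot V=-V-(x_d-x_d')\frac QV+E_f .$$

**Proposition 8 (Generator without a frequency integral).** Let $D=D_0+K_P>0$ and $T=M/D$, and apply

$$P^g=P^\circ-K_P\omega-ce,\quad E_f=V+(x_d-x_d')\frac QV+T_d'V\nu,\quad T\dot\nu=-\nu+e/\tau .$$

Under (11), (12) and (15), the generator satisfies Conditions 1 and 2 with index $\sigma$.

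Appendix F proves Propositions 7 and 8. Since (15) holds for large $D$, all three devices attain the threshold (9), and they can be mixed freely.

## V. Case Study

This section evaluates the formulas for $\kappa=10$ p.u. and $I=(0.95,1.05)$. No simulation is involved, and the values apply to all topologies and sizes.

**Table I.** Constant stiffness $K$ in p.u., rounded. The first column of values is sufficient, and the others are exact.

| $\delta$ | Lossless | $\bar\alpha\to0$ | $\bar\alpha=10^\circ$ | $\bar\alpha=20^\circ$ |
|---|---|---|---|---|
| $10^\circ$ | 2.3 | 6.4 | 12.9 | 23.0 |
| $20^\circ$ | 3.3 | 12.9 | 23.0 | 39.8 |
| $30^\circ$ | 5.2 | 23.0 | 39.8 | 70.8 |

For $\delta=\bar\alpha=10^\circ$, we have $\beta=35^\circ$. Take a conventional 5% voltage droop, so that $K=20$ and $c=0$, with $\tau=D\cot^2\beta\approx2.04D$. The left side of (12) is at least $19.5$, and the right side is about $18.3$. This inverter is therefore certified for any mixture of lines with $R/X\le0.176$.

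For $\delta=30^\circ$ and $\bar\alpha=10^\circ$, take $K=40$, $\phi_1=25^\circ$, $\phi_2=35^\circ$, $Q^\circ=0$ and $V^\circ=1$. Then (12) and (13) hold. A synchronous motion in $\Omega$ with line angles at most $10^\circ$ recovers from every angle displacement of spread below $20^\circ$.

## VI. Concluding Remarks

For droop devices without an angle reference whose stiffness depends only on voltage, a stability protocol covering all admissible lossy networks exists exactly when (9) holds. When it holds, order preservation supplies one, together with an exact nonlinear Lyapunov function.

The result has three limitations. First, the networks of Theorem 3 can be very large and have very unequal admittances, so a particular grid may be stable well below (9). Second, exactness concerns the steady-state stiffness. The time-constant ratio and heavy damping of Section IV are not claimed to be necessary, and the generator controller uses the machine parameters. Third, buses without voltage control, line dynamics and current limits lie outside the model.

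## Appendix A: Proof of Lemma 1

Let $J$ be the Jacobian. Invariance under a common phase shift gives $J\mathbf 1=0$.

Fix a point of $\Omega$, a bus $i$ and a component $a$, and freeze $\mu=\mu_a$ and $\varphi=\varphi_a$ at this point. By (5), the network contributes to row $(i,a)$ the gradient of $-\mu(P_i\cos\varphi+Q_i\sin\varphi)$. By (2),

$$P_i\cos\varphi+Q_i\sin\varphi=\sum_ky_{ik}\big[V_i^2\sin(\alpha_{ik}+\varphi)-V_iV_k\sin\psi_k\big],$$

where $\psi_k=\alpha_{ik}+\varphi-\theta_{ik}$. The ranges of these three angles give $|\psi_k|<\beta+\gamma$. Hence $|\psi_k\pm\beta|<2\beta+\gamma=\pi/2$.

On functions of the terminal voltage, (4) gives

$$\frac{\partial}{\partial\eta_b}=\frac12\Big(\frac{\partial}{\partial\theta}+s_b\tan\beta\,V\frac{\partial}{\partial V}\Big),\qquad b=1,2,$$

and the derivatives with $b\ge3$ vanish. For a neighbor $k$ and $b\in\{1,2\}$, it follows that

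$$J_{(i,a),(k,b)}=\frac{\mu\,y_{ik}V_iV_k}{2\cos\beta}\cos(\psi_k-s_b\beta).\tag{A.1}$$

This is nonnegative, and it is positive if $\mu>0$. All other entries between different buses are zero.

Within bus $i$, the off-diagonal entry equals $F_{ab}$ if $b\ge3$ or $\mu=0$. Otherwise it equals

$$F_{ab}-\sum_ky_{ik}\frac{\mu V_i}{2\cos\beta}\big[V_k\cos(\psi_k+s_b\beta)+2s_bV_i\sin\beta\,\sin(\alpha_{ik}+\varphi)\big].$$

Since $V_k<V_{\max}$, inequality (6) shows that the $k$th summand is strictly less than $y_{ik}F_{ab}/\sigma_i$. The entry therefore exceeds $F_{ab}(1-\sum_ky_{ik}/\sigma_i)\ge0$.

Thus all off-diagonal entries are nonnegative, and an entry within a bus is positive whenever $F_{ab}>0$. By Condition 2, the components of each bus are strongly connected. By (A.1), each bus has an edge to each of its neighbors. The network is connected, so $J$ is irreducible. ∎

## Appendix B: Proof of Theorem 2

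We first recall a consensus estimate (cf. [16]). Let $\dot u=J(t)u$ in $\mathbb R^N$, where $J(t)$ is continuous and has the properties in Lemma 1. The transition matrix is row-stochastic, so $\max_a u_a$ does not increase and $\min_a u_a$ does not decrease.

Suppose also that $J(t)$ stays in a compact set of such matrices. There are then $c_1,c_2>0$ such that all diagonal entries are at least $-c_1$, and $\sum_{a\notin\mathcal S,\,b\in\mathcal S}J_{ab}\ge c_2$ for every nonempty proper index set $\mathcal S$.

Take a solution $u\ge0$ with $u_b(t_0)\ge\epsilon$ for $b\in\mathcal S$. On $[t_0,t_0+1]$ these components are at least $\epsilon e^{-c_1}$. The sum $z$ of the other components obeys $\dot z\ge-c_1z+c_2\epsilon e^{-c_1}$. So one of them is at least $c_2\epsilon e^{-2c_1}/N$ at time $t_0+1$.

Start from a unit vector and repeat this step. Every entry of the transition matrix over time $N-1$ is then at least some $\epsilon_0>0$, independent of $t_0$. Such a matrix multiplies $W$ by at most $1-\epsilon_0$. Hence $W(u)$ decays exponentially.

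1\) By (4), $\Omega$ is defined by linear inequalities in $\eta$, so it is convex. The difference of two solutions obeys $\dot u=\bar J(t)u$, where $\bar J$ is the average of $J$ over the segment joining them. This average inherits the properties in Lemma 1, which proves the claim.

2\) For two synchronous motions, $\bar J$ and $W(\eta-\eta')$ are both constant. Exponential decay forces $W=0$, which proves uniqueness.

A solution of the stated kind stays in a subset of $\Omega$ that is compact modulo phase shifts, because the network is connected. Its velocity $u=\dot\eta$ obeys $\dot u=J(\eta(t))u$. The estimate shows that $\dot\eta\to\omega^*\mathbf 1$ exponentially, for some $\omega^*$. Hence $\eta(t)-\omega^*t\mathbf 1$ converges exponentially to a point of $\Omega$. The vector field equals $\omega^*\mathbf 1$ there, so this point generates a synchronous motion.

3\) The eigenvalue statement follows from Lemma 1 and the Perron–Frobenius theorem. With $W=W(\eta-\eta^*)$, (4) gives

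$$|\theta_{ik}-\theta^*_{ik}|\le W,\qquad |\ln(V_i/V_i^*)|\le\tfrac12W\tan\beta.\tag{B.1}$$

For $r'<r$, the set $\{W\le r'\}$ therefore lies in $\Omega$, and it is compact modulo phase shifts. By 1), solutions cannot leave it. The estimate gives uniform exponential decay of $W$ on this set, and 2) gives convergence to a phase shift of $\eta^*$. ∎

## Appendix C: Proof of Theorem 3

We prescribe the lines and the bus voltages, and dispatch every device at the resulting injection. The prescribed voltages then form an equilibrium.

**Step 1: Reduction.** By Definition 2, for real $s$ near zero the equations

$$s\Delta x=A\Delta x+B\,\mathrm{col}(\Delta P,\Delta Q),\qquad C\Delta x=\zeta$$

have a unique solution. Write its power increment as $\Delta Q+j\Delta P=-Y(s)\zeta$. The real-linear map $Y(s)$ is continuous in $s$, and $Y(0)\zeta=VK\rho$.

Temporarily let bus $i$ carry $m_i$ units, each dispatched at $(P_i/m_i,Q_i/m_i,V_i)$, and require $\sum_ky_{ik}\le\kappa m_i$. Call two non-adjacent buses *grounded*. It suffices to find $s>0$ and $\zeta\ne0$, vanishing at the grounded buses, such that

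$$(\mathcal L\zeta)_i+m_iY_i(s)\zeta_i=0\qquad\text{at every other bus}.\tag{C.1}$$

To see this, take two copies of the network and identify corresponding grounded buses. Use $\zeta$ on one copy and $-\zeta$ on the other. The power increments at the shared buses cancel, so their devices stay at rest. Give these buses enough units to meet the strength bound.

Next split each bus $i$ into $m_i$ buses with one unit each. Replace each line $(i,k)$ by all $m_im_k$ lines between the two groups, with admittance $y_{ik}/(m_im_k)$ and the same loss angle. Each new bus has $1/m_i$ of the old injection and coupling strength. Repeating $\zeta_i$ across its group gives an eigenvector with eigenvalue $s$.

**Step 2: Parameters.** Put $S=K(0,\kappa V(V-U),V)+2\kappa V$, and regard $S/(2\kappa U)$ as a continuous function of $U$. It exceeds $1$ at $U=V$. By (8), it is less than $1/(1-\sin\gamma)$ at the given $U$. We may therefore move $U$ within $I$ so that both bounds hold.

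By continuity, there are $\kappa'\in(0,\kappa)$ and $\delta'\in(0,\delta)$ such that

$$1<\frac{S}{2\kappa'U}<\frac1{1-\sin\gamma'},\qquad\gamma':=\delta'+\bar\alpha,\tag{C.2}$$

where $S$ is now evaluated with $\kappa'$ in place of $\kappa$.

Let $\Lambda=\mathrm{diag}(S-\kappa'U,\ \kappa'U)$ act on $(\rho,\vartheta)$. Let $\mathcal R$ be multiplication by $e^{j\gamma'}$, and put $G=V\Lambda^{-1}\mathcal R$. The characteristic polynomial of $\mathcal R^{-1}\Lambda$ has discriminant

$$S^2\cos^2\gamma'-4\kappa'U(S-\kappa'U)=(S-2\kappa'U)^2-S^2\sin^2\gamma',$$

which is negative by (C.2). So $G$ has non-real eigenvalues, with argument $\pm\chi$ for some $\chi\in(0,\pi)$.

The sequence $\mathrm{Im}(G^nj)$ equals $1$ at $n=0$. It is thus a positive exponential times $\cos(n\chi+\chi_0)$, for some $\chi_0$. Steps of length $\chi<\pi$ cannot skip an open half-circle, so we can fix $n\ge1$ with

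$$\mathrm{Im}(G^nj)<0.\tag{C.3}$$

**Step 3: An angle gain above one.** Introduce the following buses.

- Buses $i=0,\dots,n$ have voltages $Ve^{-ji\delta'}$. Bus $0$ is grounded, and the others carry one unit each.
- Buses $i'$, for $i=1,\dots,n$, have voltages $Ue^{-ji\delta'}$.
- Bus $p_0$ has voltage $Ue^{-jn\delta'}$.

Join $i-1$ to $i$ by a line of admittance $\varepsilon$ and loss angle $\bar\alpha$. Join $i$ to $i'$ by a lossless line of admittance $\kappa'$. Join $n$ to $p_0$ by a lossless line of admittance $\varepsilon$. For small $\varepsilon$, the coupling strength at buses $1,\dots,n$ is $\kappa'+2\varepsilon\le\kappa$.

Consider (C.1) with $s=0$ at buses $1,\dots,n$, treating the other increments as data. As $\varepsilon\to0$, the dispatch of these buses tends to $(0,\kappa'V(V-U),V)$. By (3), the diagonal blocks tend to $V\Lambda$, and the blocks between these buses are $O(\varepsilon)$. The equations are therefore uniquely solvable for small $\varepsilon$.

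Take the data $\zeta_0=0$ and $\zeta_{1'}=\dots=\zeta_{n'}=\zeta_{p_0}=j$. The constant vector $\zeta\equiv j$ satisfies all equations at $s=0$. Substituting $\zeta_i=j-\varepsilon^ib_i$ and dividing equation $i$ by $-V\varepsilon^i$ gives

$$(\Lambda+o(1))\,b_i=V\mathcal R\,b_{i-1}+O(\varepsilon^2)\,b_{i+1},\qquad b_0=j,$$

where the last term is absent for $i=n$. Hence $b_n\to G^nj$. By (C.3), we can fix $\varepsilon$ so small that

$$\vartheta_n=1-\varepsilon^n\,\mathrm{Im}\,b_n>1.\tag{C.4}$$

**Step 4: Closing the loop.** Add the path

$$p_0,\ p_1,\ \dots,\ p_{2\ell}=n',\ (n-1)',\ \dots,\ 1',$$

with admittance $w$ on every line. Call its buses *auxiliary*. Bus $p_h$ has magnitude $U$, and its angle is $-n\delta'$ for even $h$ and $-n\delta'+\delta'$ for odd $h$. The lines $(p_{2h},p_{2h+1})$ have loss angle $\bar\alpha$, and the rest of the path is lossless.

Finally, join $p_0$ to a second grounded bus, of the same voltage as $p_0$, by a lossless line of admittance $t$. This line carries no power, so $t$ affects no dispatch. All line angles are $0$ or $\pm\delta'$, so the equilibrium lies in $\Omega$.

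We first study a limit system at $s=0$. In it, $\rho=0$ at the auxiliary buses, and only their active power equations $\Delta P=0$ are kept. Both equations are kept at buses $1,\dots,n$. Let $\mathcal M(t)$ be the square matrix of this system.

On a line of the path, the active power increment entering at end $i$ is

$$wU^2\cos(\alpha_{ik}-\theta_{ik})(\vartheta_i-\vartheta_k).$$

Lossless lines conserve this increment. On a lossy line, the increment leaving at $p_{2h+1}$ is $g$ times the one entering at $p_{2h}$, where

$$g=\frac{\cos(\bar\alpha-\delta')}{\cos(\bar\alpha+\delta')}>1 .$$

Let $\pi_i=\kappa'UV(\vartheta_{i'}-\vartheta_i)$ be the increment sent from $i'$ to $i$, and let $\Pi=\sum_i\pi_i$. Power balance at all auxiliary buses other than $p_0$ is equivalent to the following flows:

- The line from $(i+1)'$ to $i'$ carries $\pi_1+\dots+\pi_i$.
- The increment sent from $p_{2h}$ toward $p_{2h+1}$ is $g^{h-\ell}\Pi$.
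- The increment sent from $p_{2h+1}$ toward $p_{2h+2}$ is $g^{h+1-\ell}\Pi$.

These flows determine every angle difference along the path. Summing the differences gives

$$\vartheta_{i'}=\vartheta_{p_0}-\frac1w\sum_{k=1}^nc_{ik}\pi_k.\tag{C.5}$$

The coefficients $c_{ik}$ do not depend on $w$. They are bounded uniformly in $\ell$, because $\sum_hg^{-h}$ converges.

Treat $\vartheta_{p_0}$ as given and omit the equation at $p_0$. Call the remaining matrix $\mathcal M'$; it does not depend on $t$. After the angles at $p_1,\dots,p_{2\ell-1}$ are eliminated, this system consists of (C.5) and the equations of Step 3.

At $1/w=0$, (C.5) reads $\vartheta_{i'}=\vartheta_{p_0}$, and Step 3 gives unique solvability. The perturbation is $O(1/w)$ uniformly in $\ell$. By (C.4), we can therefore fix $w$ and constants $c_0,C_0>0$ with the following property. For every $\ell\ge1$, the matrix $\mathcal M'$ is nonsingular, and the solution with $\vartheta_{p_0}=1$ has $\vartheta_n\ge1+c_0$ and $|\Pi|\le C_0$.

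For this solution, the active power increment at $p_0$ is $tU^2+H$, where

$$H=\varepsilon UV(1-\vartheta_n)+g^{-\ell}\Pi\ \le\ -\varepsilon UVc_0+g^{-\ell}C_0 .$$

Fix $\ell$ so that $H<0$. The Schur complement formula gives $\det\mathcal M(t)=(tU^2+H)\det\mathcal M'$. With $t_0=-H/U^2>0$, the determinant has opposite signs at $t=t_0/2$ and $t=2t_0$.

**Step 5: Return to the actual devices.** Place $m$ units at every auxiliary bus. In the full system (C.1) at $s=0$, use $m\rho_i$ instead of $\rho_i$ as the unknown at these buses.

As $m\to\infty$, their dispatch tends to $(0,0,U)$. In the limit, the unknown $m\rho_i$ appears only in the reactive equation of bus $i$, with coefficient $UK(0,0,U)>0$. So the matrix tends to a block triangular one, whose diagonal blocks are $\mathcal M(t)$ and a positive multiple of the identity.

Fix $m$ so large that the determinant has opposite signs at $t_0/2$ and $2t_0$, and that the strength bound holds at the auxiliary buses for all $t\le2t_0$. Only finitely many dispatches now occur, and none depends on $t$. The two signs therefore persist for some small $s>0$.

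By the intermediate value theorem, (C.1) is singular at this $s$ for some $t\in(t_0/2,2t_0)$. Step 1 completes the proof. ∎

## Appendix D: Proofs of Theorem 4 and Corollary 5

*Theorem 4.* Statement 3 implies statement 2 by Proposition 6 and Theorem 2. Statement 2 implies statement 1 by part 3 of Theorem 2. If statement 3 fails for some pair and some $V\in I$, then (8) holds for $U\in I$ close to $V_{\max}$. Theorem 3 then gives a compliant system with an unstable equilibrium, whatever the realization. So statement 1 fails. ∎

*Corollary 5.* The range is nonempty because $\cos\delta>1-\sin\delta$. The upper bound on $K$ implies (8) for every allowed $\bar\alpha$, with $V$ near $V_{\min}$ and $U$ near $V_{\max}$. This proves the lossy claim.

For lossless lines, $\mathcal L$ is the Hessian, in the variables $(\ln V,\theta)$, of

$$\sum_{(i,k)}y_{ik}\big[\tfrac12(V_i^2+V_k^2)-V_iV_k\cos\theta_{ik}\big].$$

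Put $a=\vartheta_i-\vartheta_k$ and $b=\rho_i+\rho_k$. A line contributes to the quadratic form the amount

$$y_{ik}\big[2V_i^2\rho_i^2+2V_k^2\rho_k^2+V_iV_k(a^2\cos\theta_{ik}+2ab\sin\theta_{ik}-b^2\cos\theta_{ik})\big].$$

Minimizing over $a$ shows that the inner parenthesis is at least $-b^2/\cos\theta_{ik}$, which is at least $-2(\rho_i^2+\rho_k^2)/\cos\delta$. By the lower bound on $K$, adding $\sum_iV_iK\rho_i^2$ makes the form positive semidefinite. The Jacobian is the matrix of this form multiplied by a negative diagonal matrix, so its eigenvalues are real and nonpositive. ∎

## Appendix E: Proof of Proposition 6

1\) In the coordinates (4), equations (10)–(11) become

$$D\dot\eta_1=P^\circ-P+e\tan\phi_1,\qquad D\dot\eta_2=P^\circ-P-e\tan\phi_2.\tag{E.1}$$

Thus (5) holds with $\mu_a=1/(D\cos\phi_a)$, $\varphi_1=\phi_1$ and $\varphi_2=-\phi_2$. Since $\partial e/\partial\eta_b=-\tfrac12s_bKV\tan\beta$, we have, for $b\ne a$,

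$$F_{ab}=-F_{aa}=\frac{\mu_aV}{2\cos\beta}\,K\sin\phi_a\sin\beta>0.\tag{E.2}$$

Condition 2 follows. The two instances of (6) read

$$K\sin\phi_1+2\sigma V\sin(\phi_1+\alpha)\ge\frac{\sigma V_{\max}}{\sin\beta},\qquad K\sin\phi_2+2\sigma V\sin(\phi_2-\alpha)\ge\frac{\sigma V_{\max}}{\sin\beta}.$$

All angles here lie in $(-\pi/2,\pi/2)$. The worst cases are therefore $\alpha=0$ and $\alpha=\bar\alpha$, respectively, which gives (12).

For $\phi_1=\beta$ and $\phi_2=\beta+\bar\alpha$, the first term in (12) is the smaller one. Since $2\sin^2\beta=1-\sin\gamma$, inequality (12) with $\sigma=\kappa$ is then exactly (9).

2\) While the state lies in $\Omega$, a bus of smallest voltage satisfies

$$Q_i\le\sum_ky_{ik}V_i^2\big[\cos\alpha_{ik}-\cos(\alpha_{ik}+\delta)\big]\le\sigma_iV_i^2(\cos\bar\alpha-\cos\gamma).$$

By (13), $\dot V_i>0$ at this bus whenever $V_i$ is close to $V_{\min}$. Likewise, a bus of largest voltage has $Q_i\ge-\sigma_iV_i^2(1-\cos\bar\alpha)$, so $\dot V_i<0$ whenever $V_i$ is close to $V_{\max}$. The voltages thus stay in a compact subinterval of $I$.

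Part 1 of Theorem 2 and (B.1) keep the line angles in a compact subinterval of $(-\delta,\delta)$. The solution never leaves $\Omega$, and part 2 of Theorem 2 gives convergence to a phase shift of $\eta^*$. ∎

## Appendix F: Proofs of Propositions 7 and 8

Let $F^0$ be the vector field of (E.1), with coefficients $\mu_a$ as in Appendix E. Equations (14) are equivalent to $T\ddot\eta_a+\dot\eta_a=F_a^0$ for $a=1,2$. Following [17], set $\eta_{a+2}=\eta_a+2T\dot\eta_a$. These are phase coordinates, and

$$\dot\eta_a=\frac{\eta_{a+2}-\eta_a}{2T},\qquad \dot\eta_{a+2}=2F_a^0+\frac{\eta_a-\eta_{a+2}}{2T}.$$

Rows $1$ and $2$ do not depend on $(P,Q)$ and have nonnegative off-diagonal entries, so they satisfy Condition 1.

Row $a+2$ satisfies (5) with magnitude $2\mu_a$ and angle $\varphi_a$. For $b=3-a$, inequality (6) is twice the one proved in Appendix E. For $b=a$, (E.2) and (15) give

$$F_{a+2,a}=\frac1{2T}-\frac{\mu_aV}{\cos\beta}K\sin\phi_a\sin\beta\ \ge\ \frac{\sigma\mu_aV}{\cos\beta}\,(V_{\max}+2V\sin\beta),$$

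which implies (6) and nonnegativity. The remaining off-diagonal entries are zero.

The entries $F_{13},F_{32},F_{24},F_{41}$ are positive and form a cycle through all four components, so Condition 2 holds. This proves Proposition 7.

Substituting the controller of Proposition 8 into the flux-decay model gives exactly (14), so Proposition 8 follows. ∎
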